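# Composition of greedy linear programming problems over acyclic networks

Claude

*Autonomous unpublished manuscript*

Bein, Brucker and Hoffman composed packing programs along the paths of a series parallel graph and proved that greediness is preserved. We determine how much is lost when the graph is any two-terminal acyclic network and the programs are only approximately greedy. Costs are combined by a continuous associative operation with their monotonicity, convexity and Monge properties. If the program on edge $e$ is greedy within a factor $\rho_e$, in a parametric sense, then the composition is greedy within the largest total of the $\rho_e$ over the intersection of a path with a minimal cut. In the worst case this factor is exact for every network and every such operation. For greedy components it is the serial-parallel width of the network. On series parallel graphs it is $\max_e\rho_e$, so errors do not accumulate.

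*Key words:* Greedy algorithm, Monge property, serial-parallel width, linear programming, network flow, majorization.

## 1. Introduction

Bein, Brucker and Tamir [2] proved that the greedy algorithm solves all minimum cost flow problems on a two-terminal acyclic network exactly when the network is series parallel. Hoffman [8] admitted path costs more general than sums. Bein, Brucker and Hoffman [1] then placed an entire linear program on each edge of a graph $G$. They showed that for series parallel $G$ the resulting *$G$-composition* is greedy whenever its components are. Other conditions under which greedy algorithms reach an optimum are given in [4, 7, 9, 13].

The $G$-composition makes sense for any acyclic network and any packing programs. We ask how far from greedy it can be, given the network and the quality of the components. The induction over series and parallel steps used in [1] is no longer available. We instead construct convex prices for the columns of all components at once, by sweeping a minimal cut through the network.

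The answer is a weighted form of the serial-parallel width. Meir and Parkes [12] introduced this parameter to bound externalities in routing games, and Deligkas and Meir [3] characterized it by excluded minors. For ordinary flows, the counting argument of [12, Theorem 3.1] also bounds the *volume* that a greedy algorithm can miss. We know of no earlier bound in terms of this width on its *cost*, even when costs are added.

The theorems are stated below and proved in Section 2. Section 3 compares them with earlier results, and Section 4 discusses the hypotheses.

We consider programs

$$
\max\ \sum_i c_ix_i\qquad\text{s.t.}\quad \sum_i x_iA_i\le r,\quad x\ge0, \tag{1.1}
$$

where the columns $A_i$ are nonnegative and nonzero, $r\ge0$, and $c_1\ge\dots\ge c_n$ are real. The *greedy solution* $\bar x$ is obtained by making $x_1,x_2,\dots$ in turn as large as possible. Write $|x|=\sum_i x_i$. For $y\ge0$ and $0\le\mu\le|y|$, the *truncation* $y^{[\mu]}$ is the vector whose $k$th partial sum is $\min(\mu,y_1+\dots+y_k)$.

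For $\rho\ge1$ we call (1.1) *$\rho$-greedy* if every feasible $x$, with $\mu=|x|$, satisfies

$$
\mu\le\rho|\bar x|\qquad\text{and}\qquad c\cdot x\le c\cdot(\rho\bar x)^{[\mu]}. \tag{1.2}
$$

Thus the greedy algorithm with right side $\rho r$ does at least as well, at every volume, as the optimum with right side $r$. For $c\ge0$ this implies $c\cdot x\le\rho\,c\cdot\bar x$, and the 1-greedy programs are the *strongly constrained parametrically greedy* (s.c.p.g.) programs of [1].

Let $C$ be a real interval and $\circ:C\times C\to C$ a continuous associative operation. It need not be commutative or cancellative. The conditions imposed in [1] are:

$$a\circ b\ \text{ is nondecreasing in each variable}, \tag{1.3}$$

$$a\circ b\ \text{ is convex in each variable}, \tag{1.4}$$

$$a\ge a',\ b\ge b'\quad\text{imply}\quad a\circ b+a'\circ b'\ge a\circ b'+a'\circ b. \tag{1.5}$$

Condition (1.5) is the Monge property. Examples are the sum on $\mathbb R$ and the product on $[0,\infty)$. Continuity follows from (1.3) and (1.4) unless $C$ has a largest element.

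A *network* is a finite acyclic directed multigraph $G$ with terminals $s\ne t$, in which every vertex and edge lies on an $s$–$t$ path. A *path* is an $s$–$t$ path unless other ends are named. A *minimal cut* is an inclusion-minimal set of edges meeting every path.

Let each edge $e$ carry a program $(e)$ of the form (1.1), with costs $c^e_i\in C$ and greedy solution $\bar x^e$. The *$G$-composition* has a column $(P,i)$ for each path $P$ and each choice $i=(i_e)_{e\in P}$ of one column from every program on $P$. Its cost $c(P,i)$ is the $\circ$-product of the $c^e_{i_e}$ in the order of the path. For a vector $z$ indexed by these columns, the *load* $z^e$ on $e$ is given by

$$z^e_k=\sum\{z(P,i): e\in P,\ i_e=k\}.$$

The composition is the program

$$
\max\ \sum c(P,i)\,z(P,i)\qquad\text{s.t.}\quad z^e\text{ is feasible for }(e)\text{ for all }e,\quad z\ge0. \tag{1.6}
$$

To put it in the form (1.1) we must order its columns. An order is *admissible* if costs are nonincreasing and $(P,i)$ precedes $(P,i')$ whenever $i\le i'$ coordinatewise and $i\ne i'$. This is the northwest corner convention for ties. Such orders exist by (1.3).

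Given numbers $\rho_e\ge1$, put

$$
\omega=\max\Big\{\sum_{e\in P\cap K}\rho_e:\ P\text{ a path},\ K\text{ a minimal cut}\Big\}. \tag{1.7}
$$

**Theorem 1.1.** *Let $G$ be a network, and let $\circ$ be continuous, associative and satisfy (1.3)–(1.5). If each program $(e)$ is $\rho_e$-greedy, then the $G$-composition is $\omega$-greedy in every admissible order.*

**Theorem 1.2.** *Let $G$ and $\circ$ be as in Theorem 1.1, and let numbers $\rho_e\ge1$ be given.*

(a) *There are $\rho_e$-greedy programs $(e)$, each with one constraint and at most two variables, and an admissible order in which the $G$-composition is not $\rho$-greedy for any $\rho<\omega$.*

(b) *Suppose also that $C\subseteq[0,\infty)$ has more than one point and that $\circ$ is strictly increasing in each variable. For every $\varepsilon>0$ the programs can be chosen so that, in every admissible order, the ratio of the optimal value to the greedy value exceeds $\omega-\varepsilon$.*

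When all $\rho_e=1$, the number $\omega$ is the *serial-parallel width* $\operatorname{spw}(G)$. A network has width 1 if and only if it is series parallel [3, Theorem 27]. We therefore obtain two extensions of [1].

**Corollary 1.3.** *Let $\circ$ be as in Theorem 1.1 and let the order be admissible. A $G$-composition of s.c.p.g. programs is $\operatorname{spw}(G)$-greedy. A series parallel composition of any number of $\rho$-greedy programs is $\rho$-greedy.* □

## 2. Proof of theorems

We begin with a form of the classical theorem on weak majorization [11]. Related factor versions of majorization appear in [6]. Write $x^+=\max(x,0)$.

**Lemma 2.1.** *The following are equivalent for a program (1.1).*

(a) *It is $\rho$-greedy.*

(b) *$\sum_i(c_i-\lambda)^+x_i\le\rho\sum_i(c_i-\lambda)^+\bar x_i$ for all feasible $x$ and all real $\lambda$.*

(c) *$\sum_i\psi(c_i)x_i\le\rho\sum_i\psi(c_i)\bar x_i$ for all feasible $x$ and all nonnegative, nondecreasing, convex $\psi$ on $[c_n,c_1]$.*

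**Proof.** Put $y=\rho\bar x$. Assume (a). In proving (b) we may set $x_i=0$ wherever $c_i\le\lambda$, since this preserves feasibility. With $\mu=|x|$, the left side of (b) is then

$$c\cdot x-\lambda\mu\le c\cdot y^{[\mu]}-\lambda\mu\le\sum_i(c_i-\lambda)^+y_i .$$

Assume (b). Letting $\lambda\to-\infty$ gives $\mu=|x|\le|y|$. If $\mu>0$, let $\lambda$ be the cost of the last positive entry of $y^{[\mu]}$. Then

$$c\cdot y^{[\mu]}=\lambda\mu+\sum_i(c_i-\lambda)^+y_i\ge\lambda\mu+\sum_i(c_i-\lambda)^+x_i\ge c\cdot x,$$

which proves (a).

On the finite set $\{c_i\}$, each $\psi$ in (c) is a nonnegative combination of the constant 1 and functions $(\,\cdot-\lambda)^+$. So (b), together with $|x|\le|y|$, gives (c). Finally, (b) is a special case of (c). □

Next we describe the greedy solution $\bar z$ of the composition. Let $(P_1,i^1),\dots,(P_q,i^q)$ be the columns that receive positive values, in order. Denote their values by $\bar z_j$ and their costs by $d_1\ge\dots\ge d_q$, and put $d_{q+1}=-\infty$. For $1\le j\le q+1$, *stage $j$* is the state in which the first $j-1$ of these values have been assigned.

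An edge $e$ is *open* at a stage if its load differs from $\bar x^e$. The first index at which they differ is its *current column*. The cost of the current column at stage $j$ is denoted by $u^j_e$.

**Lemma 2.2.** *At every stage $j$:*

(a) *the load on each edge $e$ is a truncation of $\bar x^e$;*

(b) *along any path of open edges, the product of the $u^j_e$ is at most $d_j$, so there is no such path if $j=q+1$;*

(c) *if $j\le q$, the edges of $P_j$ are open and $i^j$ consists of their current columns.*

**Proof.** Call a column of $(e)$ *blocked* if the corresponding entry of the load cannot be feasibly increased. Blocked columns stay blocked as loads grow. A variable $z(P,i)$ can be increased exactly when no $i_e$ is blocked. In particular, it can never be increased after the greedy algorithm has treated it.

Assume (a) at stage $j$, as is true for $j=1$. By the definition of $\bar x^e$, all columns of an edge that is not open are blocked. On an open edge, the columns before the current one are blocked and the current one is not.

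Hence a path of open edges, with its current columns, gives a variable that can be increased. This is impossible if $j=q+1$. If $j\le q$, that variable does not precede $(P_j,i^j)$, which proves (b).

Since $z(P_j,i^j)$ can be increased, the edges of $P_j$ are open and each $i^j_e$ is at least the current index. Admissibility now gives (c). The next load on $e\in P_j$ is feasible, agrees with $\bar x^e$ before $i^j_e$, and vanishes after $i^j_e$. It is therefore again a truncation of $\bar x^e$. □

In particular, as $j$ grows the set of open edges shrinks and $u^j_e$ does not increase.

We now construct the sweep. Its outline is that of the primal–dual method for flows [5]. Because costs cannot be subtracted under $\circ$, each vertex will carry two potentials, one for each side of it.

Let $\theta_0$ be the largest cost in (1.6), and fix $\lambda<\theta_0$. For $v\ne s,t$, let $I_v=[a_v^-,a_v^+]$ be the smallest interval containing all products of column costs along $s$–$v$ paths. Define $J_v=[b_v^-,b_v^+]$ likewise for $v$–$t$ paths.

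For the terminals, adjoin a symbol $\mathbf 1$ with $\mathbf 1\circ x=x\circ\mathbf 1=x$ for every real $x$. Put $I_s=J_t=\{\mathbf 1\}$ and $J_s=I_t=(-\infty,\theta_0]$, with $a_s^+=b_t^+=\mathbf 1$ and $b_s^+=a_t^+=\theta_0$.

For every vertex put $h_v=a_v^+\circ b_v^+$, so that $h_v\le\theta_0$. Let $U_e$ be the smallest interval containing the costs of $(e)$. Then

$$
I_v\circ u\subseteq I_w,\qquad u\circ J_w\subseteq J_v\qquad\text{for }e=(v,w),\ u\in U_e. \tag{2.1}
$$

The sweep lowers a *level* from $\theta_0$ to $\lambda$ in rounds. Initially the potentials are $\alpha_v=a_v^+$ and $\beta_v=b_v^+$.

A round starting at level $\theta>\lambda$ uses the first stage $j$ with $d_j<\theta$. Write $u_e=u_e^j$. An edge or vertex is *live* if it lies on a path of open edges. A live edge $e=(v,w)$ is *tight* if $\alpha_v\circ u_e\circ\beta_w=\theta$. An open edge is *protected* if it is tight or is not live. Define:

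- $Y$, the set of vertices from which $t$ can be reached along protected edges;
- $X$, the set of vertices that can be reached from $s$ in $G$ without meeting $Y$;
- $K$, the set of edges leaving $X$;
- $\theta'$, the largest of $\lambda$, $d_j$ and the numbers $\alpha_v\circ u_e\circ\beta_w$ for live $e=(v,w)\in K$.

The round lowers the level to $\theta'$. At a level $\xi\in[\theta',\theta]$ the potentials are

$$
\begin{aligned}
&\alpha_v'=\max\{a\in I_v: a\le\alpha_v,\ a\circ\beta_v\le\xi\},&&\beta'_v=\beta_v&&\text{if }v\notin X,\\
&\beta_v'=\max\{b\in J_v: b\le\beta_v,\ \alpha_v\circ b\le\xi\},&&\alpha'_v=\alpha_v&&\text{if }v\in X,
\end{aligned} \tag{2.2}
$$

where unprimed values refer to the start of the round.

The set in (2.2) may become empty during the round. In that case $v$ *retires* at the lowest level at which the set is nonempty, namely

$$a_v^-\circ\beta_v\qquad\text{or}\qquad\alpha_v\circ b_v^-,\quad\text{respectively}. \tag{2.3}$$

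Below this level $v$ has no potentials, although it still takes part in the definitions of $X$ and $Y$. The terminals never retire.

A vertex keeps its initial potentials at all levels $\xi\ge h_v$. By continuity, as long as it has potentials their product is $\min(\xi,h_v)$.

**Lemma 2.3.** *The sweep is well defined and reaches $\lambda$ in finitely many rounds. In each round, $K$ is a minimal cut containing no protected edge. Throughout the round every live vertex has potentials, and every live edge $e=(v,w)$ satisfies*

$$\alpha_v\circ u_e\le\alpha_w,\qquad u_e\circ\beta_w\le\beta_v. \tag{2.4}$$

**Proof.** We use induction on the rounds. The assertions about potentials hold at the start of the first round by (2.1). They pass from the end of one round to the start of the next, because no new edge becomes live and no $u_e$ increases. In particular, $\alpha_v\circ u_e\circ\beta_w\le\theta$ for every live edge.

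We first show that $s\notin Y$. Otherwise there is a path $s=v_0,v_1,\dots,v_m=t$ of protected edges. These edges are live, hence tight. Let $u_1,\dots,u_m$ be their current costs and put $a_k=u_1\circ\dots\circ u_k$. By (2.4), $a_k\le\alpha_{v_k}$.

We claim that $a_k\circ\beta_{v_k}\ge\theta$ for all $k\ge1$. For $k=1$ this is tightness. Suppose it holds for some $k<m$, and put $v=v_k$ and $b=u_{k+1}\circ\beta_{v_{k+1}}\le\beta_v$. By (1.5),

$$a_k\circ b\ \ge\ a_k\circ\beta_v+\alpha_v\circ b-\alpha_v\circ\beta_v\ \ge\ \theta+\theta-\theta .$$

This proves the claim. For $k=m$ it gives $a_m\ge\theta>d_j$, contrary to Lemma 2.2(b).

Thus $s\in X$, $t\in Y$ and $X\cap Y=\emptyset$. Every edge of $K$ ends in $Y$, so it is not protected. It can be preceded by a route from $s$ inside $X$ and followed by a route to $t$ inside $Y$. The resulting path meets $K$ only in that edge, so $K$ is a minimal cut. Since $K$ has no tight edge, $\theta'<\theta$.

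Now fix $\xi\in[\theta',\theta]$, and let $e=(v,w)$ be a live edge for which $\alpha'_v$ exists. The number $a=\alpha'_v\circ u_e$ lies in $I_w$ and is at most $\alpha_w$. There are three cases.

- If $w\in X$, then $a\le\alpha_w=\alpha'_w$.
- If $w\notin X$ and $v\in X$, then $a\circ\beta_w\le\theta'\le\xi$.
- If $w\notin X$ and $v\notin X$, then $a\circ\beta_w\le\alpha'_v\circ\beta_v\le\xi$.

In each case $\alpha'_w$ exists and $\alpha'_v\circ u_e\le\alpha'_w$. Starting from $s$, this argument reaches every live vertex and edge. The symmetric argument, starting from $t$, treats the $\beta$'s. So no live vertex retires, and (2.4) persists.

It remains to prove finiteness. If $\theta'=\max(\lambda,d_j)$, then the sweep ends or the stage advances. Otherwise the next round has the same stage, and some edge of $K$ has become tight.

Moreover, a tight edge $e=(v,w)$ inside $Y$ stays tight. Indeed, $b=u_e\circ\beta_w\le\beta_v$ is unchanged, and $\alpha_v\circ b=\theta$ forces $\alpha_v\circ\beta_v=\theta$. At the end of the round, (1.5) gives

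$$\alpha'_v\circ b\ \ge\ \alpha'_v\circ\beta_v+\alpha_v\circ b-\alpha_v\circ\beta_v=\theta',$$

and (2.4) gives the reverse inequality. Hence $Y$ grows strictly, which can happen only finitely often in one stage. □

Let $\theta_0>\theta_1>\dots>\theta_L=\lambda$ list the levels at which a round begins or ends or a vertex retires, together with all $h_v\ge\lambda$. *Step $k$* is the passage from $\theta_{k-1}$ to $\theta_k$, and its length is $\delta_k=\theta_{k-1}-\theta_k$. It lies within one round, whose sets we denote by $X_k$ and $K_k$. Write $\alpha_v^k,\beta_v^k$ for the potentials at level $\theta_k$.

Let $T_v$ be the set of $k$ such that $\theta_k\le h_v$ and $v$ has potentials at level $\theta_k$. This is an interval of indices, nonempty if $h_v\ge\lambda$. At its first index the potentials are $a_v^+$ and $b_v^+$, and

$$\alpha^k_v\circ\beta^k_v=\theta_k\qquad(k\in T_v). \tag{2.5}$$

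For every vertex $v$ and $0\le k\le L$, put

$$
M_v(k)=\sum_{m>k,\ v\notin X_m}\delta_m,\qquad N_v(k)=\lambda+\sum_{m>k,\ v\in X_m}\delta_m .
$$

Both are nonincreasing in $k$, and $M_v(k)+N_v(k)=\theta_k$. Also $M_s=0$ and $N_t=\lambda$.

For $e=(v,w)$ and $u\in U_e$ define

$$
H(k,l)=\alpha_v^k\circ u\circ\beta_w^l-M_v(k)-N_w(l),\qquad
\psi_e(u)=\max_{k\in T_v,\ l\in T_w}H(k,l)^+ . \tag{2.6}
$$

Here and below an empty maximum is 0. The price $\psi_e$ is nonnegative and nondecreasing. It is convex by (1.3) and (1.4). This is our only use of (1.4).

The next two lemmas show that these prices cover every column of the composition and are small on the greedy columns.

**Lemma 2.4.** *For every path $e_1,\dots,e_m$ and all $u_k\in U_{e_k}$,*

$$(u_1\circ\dots\circ u_m-\lambda)^+\le\sum_k\psi_{e_k}(u_k).$$

**Proof.** For $w\ne s$ and $a\in I_w$, put

$$V_w(a)=\max_{l\in T_w}\big(a\circ\beta^l_w-N_w(l)\big)^+.$$

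Then $V_t(a)=(a-\lambda)^+$, and $V_w(u)=\psi_e(u)$ for $e=(s,w)$. It therefore suffices to prove

$$V_w(a\circ u)\le V_v(a)+\psi_e(u) \tag{2.7}$$

for $e=(v,w)$ with $v\ne s$, $a\in I_v$ and $u\in U_e$.

Fix $l\in T_w$ and put $b=u\circ\beta_w^l\in J_v$. We must bound $a\circ b-N_w(l)$. Since $N_w(l)\ge\lambda$, we may assume $a\circ b>\lambda$. Then $h_v>\lambda$, so $T_v$ is nonempty. We claim that some $k\in T_v$ satisfies

$$a\circ b+\theta_k\le a\circ\beta^k_v+\alpha^k_v\circ b. \tag{2.8}$$

The inequalities $a\le\alpha^k_v$ and $b\le\beta_v^k$ both hold at the first index of $T_v$. Suppose one of them fails later. A step changes only one potential of $v$, so at the first such index exactly one fails. There (2.8) follows from (1.5) and (2.5).

Otherwise both hold at the last index $k$ of $T_v$. Then $\theta_k\ge a\circ b>\lambda$, so $v$ retires at $\theta_k$. By (2.3), one of the two terms on the right of (2.8) is at least $\theta_k$. Each of them is at least $a\circ b$. This proves the claim.

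Substituting $\theta_k=M_v(k)+N_v(k)$ in (2.8) gives

$$a\circ b-N_w(l)\le\big(a\circ\beta^k_v-N_v(k)\big)+H(k,l)\le V_v(a)+\psi_e(u),$$

and (2.7) follows. □

**Lemma 2.5.** *If $e$ is open at stage $j$, where $1\le j\le q+1$, then*

$$\psi_e(u^j_e)\le\sum\{\delta_m:\ \theta_{m-1}\le d_j,\ e\in K_m\}. \tag{2.9}$$

**Proof.** Let $e=(v,w)$ and $u=u^j_e$, and let $S$ be the right side of (2.9). We may assume that $T_v$ and $T_w$ are nonempty.

Call step $m$ *early* if $\theta_{m-1}>d_j$. The round containing an early step uses a stage at most $j$. So in that round $e$ is open, with current cost at least $u$. The early steps in which $e$ is live form an initial segment $1,\dots,n$, possibly with $n=0$. By Lemma 2.3, and by (2.1) when $k=0$, both $v$ and $w$ have potentials down to level $\theta_n$, and

$$\alpha_v^k\circ u\le\alpha_w^k,\qquad u\circ\beta_w^k\le\beta_v^k\qquad(0\le k\le n). \tag{2.10}$$

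In the remaining early steps $e$ is protected, so it is not in the cut. Consequently, for every $p\ge n$,

$$\theta_p-M_v(p)-N_w(p)=M_w(p)-M_v(p)\le\sum_{m>p,\ e\in K_m}\delta_m\le S. \tag{2.11}$$

We next compare neighbouring values of $H$. Let $k-1,k\in T_v$ and $l\in T_w$, and put $b=u\circ\beta^l_w$. If $v\in X_k$, then $H(k-1,l)=H(k,l)$. If $v\notin X_k$, then $\beta_v^{k-1}=\beta_v^k$, and (2.5) gives

$$H(k-1,l)-H(k,l)=\big(\alpha_v^{k-1}\circ b-\alpha_v^k\circ b\big)-\big(\alpha_v^{k-1}\circ\beta_v^k-\alpha_v^k\circ\beta_v^k\big).$$

Using (1.5), we obtain in either case

$$
\begin{aligned}
u\circ\beta_w^l\le\beta_v^{k-1}&\ \Longrightarrow\ H(k-1,l)\le H(k,l),\\
u\circ\beta_w^l\ge\beta_v^{k}&\ \Longrightarrow\ H(k-1,l)\ge H(k,l).
\end{aligned} \tag{2.12}
$$

Symmetrically, for $k\in T_v$ and $l-1,l\in T_w$,

$$
\begin{aligned}
\alpha_v^k\circ u\le\alpha_w^{l-1}&\ \Longrightarrow\ H(k,l-1)\le H(k,l),\\
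\alpha_v^k\circ u\ge\alpha_w^{l}&\ \Longrightarrow\ H(k,l-1)\ge H(k,l).
\end{aligned} \tag{2.13}
$$

Among the pairs maximizing $H$ on $T_v\times T_w$, choose $(k,l)$ with $k+l$ least, and put $p=\max(k,l)$.

Suppose first that $p\le n$. All indices from $k$ to $n$ lie in $T_v$, and all indices from $l$ to $n$ lie in $T_w$. If $k\le l$ and $k<n$, then (2.10) gives

$$u\circ\beta^l_w\le u\circ\beta^k_w\le\beta_v^k .$$

By (2.12), raising $k$ by one does not decrease $H$. If $l\le k$ and $l<n$, the same holds for $l$ by (2.13). Repeatedly raising the smaller index leads to $(n,n)$. By (2.10), (2.5) and (2.11),

$$H(k,l)\le H(n,n)\le\theta_n-M_v(n)-N_w(n)\le S .$$

Now suppose that $p>n$. We claim that $\alpha_v^k\circ u\circ\beta^l_w\le\theta_p$. If this fails and $p=k$, then $u\circ\beta^l_w>\beta_v^k$ by (2.5). Since $u\circ\beta_w^l\le b_v^+$, the index $k$ is not the first in $T_v$. Then (2.12) gives $H(k-1,l)\ge H(k,l)$, contrary to our choice. If $p=l$, we argue in the same way with (2.13).

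As $M_v$ and $N_w$ are nonincreasing, the claim and (2.11) yield

$$H(k,l)\le\theta_p-M_v(p)-N_w(p)\le S. \qquad\square$$

**Proof of Theorem 1.1.** We verify Lemma 2.1(b) for the composition. It is trivial for $\lambda\ge\theta_0$. For $\lambda<\theta_0$, take the prices (2.6). If $z$ is feasible, Lemma 2.4 and Lemma 2.1(c) give

$$
\sum_{(P,i)}\big(c(P,i)-\lambda\big)^+z(P,i)\le\sum_e\sum_k\psi_e(c^e_k)z^e_k\le\sum_e\rho_e\sum_k\psi_e(c^e_k)\bar x^e_k. \tag{2.14}
$$

If $\bar x^e_k$ differs from the greedy load $\bar z^e_k$, then $e$ is open at stage $q+1$ and $c^e_k\le u_e^{q+1}$. For that stage the sum in (2.9) is empty, so $\psi_e(c^e_k)=0$. We may therefore replace $\bar x^e$ by $\bar z^e$ in (2.14). By Lemma 2.2(c) and Lemma 2.5, the right side becomes

$$
\sum_{j=1}^q\bar z_j\sum_{e\in P_j}\rho_e\psi_e(u^j_e)
\le\sum_{j=1}^q\bar z_j\sum_{m:\,\theta_{m-1}\le d_j}\delta_m\sum_{e\in P_j\cap K_m}\rho_e
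\le\omega\sum_{j=1}^q(d_j-\lambda)^+\bar z_j .
$$

The last inequality holds because each $K_m$ is a minimal cut and the steps counted lie between the levels $d_j$ and $\lambda$. □

**Proof of Theorem 1.2.** As in [12, Proposition 3.2], we let one path obstruct several others. Let $P$ and $K$ attain (1.7). Since $K$ is minimal, each $e\in P\cap K$ lies on a path $Q_e$ with $Q_e\cap K=\{e\}$.

Number the vertices by integers $\pi(v)$ that increase along edges. Put $\ell_e=\pi(w)-\pi(v)$ for $e=(v,w)$, and $\ell=\pi(t)-\pi(s)$. Choose $a\le b$ in $C$, and let exponents denote powers under $\circ$. Give the edges the constraints

$$
\rho_ex_1+x_2\le\rho_e\quad(e\in P\cap K),\qquad x_1\le0\quad(e\in K\setminus P),\qquad x_1\le\omega\quad(e\notin K).
$$

On an edge of $P$ the variable $x_1$ has cost $b^{\ell_e}$. Every other variable on an edge $e$ has cost $a^{\ell_e}$. Directly from (1.2), each program $(e)$ is $\rho_e$-greedy.

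All costs in the composition lie between $a^\ell$ and $b^\ell$, and the column $(P,(1,\dots,1))$ has cost $b^\ell$. If this column comes first, it receives the value 1 and blocks all columns on $K$. The greedy solution then has volume 1 and value $b^\ell$.

On the other hand, we may send $\rho_e$ along each $Q_e$, using the second column of $(e)$. This is feasible, has volume $\omega$, and has value at least $\omega a^\ell$. Taking $a=b$ proves (a).

For (b), take $a$ in the interior of $C$, so that $a^\ell>0$, and take $b>a$. Now $(P,(1,\dots,1))$ is the unique column of largest cost, so it comes first in every admissible order. The ratio is at least $\omega a^\ell/b^\ell$, which tends to $\omega$ as $b\downarrow a$. □

## 3. Earlier results

For continuous operations, Theorem 1.3 of [1] is the case $\omega=1$ of Theorem 1.1. Theorems 1.1 and 1.2 of [1] concern just two programs, and the function $F(c_i,d_j)$ that combines their costs need not be associative or continuous. These results extend as well.

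**Corollary 3.1.** *If two programs are $\rho$-greedy, so is their parallel composition. So is their series composition with respect to any real function $F$ that has properties (1.3)–(1.5) on the product of their cost intervals. Both statements hold in every admissible order.*

**Proof.** For two parallel edges, no costs are combined. For two edges $e,f$ in series, Section 2 only combines an element of $U_e$ with an element of $U_f$, so associativity plays no role. To obtain continuity, replace $F$ by its bilinear interpolant on the grid of costs, as in the proof of [1, Lemma 3.1]. This preserves (1.3)–(1.5) and leaves the composition unchanged. □

We turn to ordinary flows. Put a one-variable program on each edge, take $\circ$ to be addition on $\mathbb R$, and change the signs of the costs. The greedy algorithm then repeatedly fills a cheapest unsaturated path and never withdraws flow.

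**Corollary 3.2.** *Let a network $G$ have nonnegative capacities and real costs. With all capacities multiplied by $\operatorname{spw}(G)$, the greedy algorithm reaches every originally feasible flow value, at no more than the original minimum cost for that value. No smaller multiplier has this property for all data on $G$.* □

For the last assertion, note that the second variables in the proof of Theorem 1.2 can be omitted when all $\rho_e=1$. The corollary contains the characterization of series parallel networks in [2].

Convexity cannot be omitted from Theorem 1.1, as an example with $a\circ b=\min(a,b)$ in [1, Section 4] shows. It can be omitted when the components have a stronger property.

**Corollary 3.3.** *Theorem 1.1 holds without (1.4) if, for every edge $e$, every feasible $x$ of $(e)$ satisfies*

$$x_1+\dots+x_k\le\rho_e(\bar x^e_1+\dots+\bar x^e_k)\qquad\text{for all }k. \tag{3.1}$$

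**Proof.** By partial summation, (3.1) gives the second inequality of (2.14) for all nonnegative nondecreasing $\psi_e$. Convexity was used nowhere else. □

Single capacities and polymatroids satisfy (3.1) with $\rho_e=1$. Thus the factor $\operatorname{spw}(G)$ applies to path weights of the kind studied by Hoffman [8], provided the operation is continuous, associative, nondecreasing and Monge.

Finally we compare (1.7) with the familiar bound by column size, the fractional counterpart of the bound for independence systems in [10]. A 0–1 program with at most $p$ ones in each column satisfies (3.1) with factor $p$. To see this, add the constraints that are tight after the first $k$ greedy choices; each of the first $k$ columns meets one of them.

For flows, this bound is the number $\ell$ of edges in a longest path. A minimal cut cannot contain two consecutive edges, so $\operatorname{spw}(G)\le\lceil\ell/2\rceil$. The gap can be arbitrarily large: $m$ Wheatstone bridges in series have $\ell=3m$ and width 2. Similarly, column size gives the factor $2m$ for the series composition of $m$ fractional matching programs, while Corollary 1.3 gives 2.

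## 4. Remarks

Changing signs gives a version of Theorem 1.1 for minimization. The operation must then be concave in each variable, and the inequality in (1.5) is reversed.

The composition may have exponentially many columns, but they need not be listed. Given the $\bar x^e$, find a best path of open edges by dynamic programming, fill it until some current column is complete, and repeat. The number of repetitions is at most the total number of columns of the components. This procedure has the properties in Lemma 2.2, which are all that our proof uses. If every $\bar x^e$ is integral, so is the result. For nonnegative costs, the integrality gap of the composition is then at most $\omega$.

Theorem 1.1 also holds for graphs with directed cycles if $a\circ b\le\min(a,b)$ throughout $C$. Here paths are simple, and every vertex and edge is assumed to lie on one. Let $\gamma$ and $\theta_0$ be the least and greatest costs occurring in the components or in the composition. Replace $a\circ b$ by $\max(a\circ b,\gamma)$ on $[\gamma,\theta_0]$. This preserves the hypotheses and all column costs. With $I_v=J_v=[\gamma,\theta_0]$ for $v\ne s,t$, we have (2.1) and $h_v\le\theta_0$, and the proof used acyclicity for nothing else. In particular, the upper bound of Corollary 3.2 holds on such graphs when costs are nonnegative.

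Both (1.6) and (1.7) can be written down for any family of sets in place of the paths, with minimal transversals in place of minimal cuts. The theorem then fails. For $k\ge3$, take the sets

$$\{e_1,\dots,e_k\},\qquad\{e_i,f_i\}\quad(1\le i\le k),\qquad\{f_i,f_j\}\quad(i<j).$$

The minimal transversals are the sets $\{e_j\}\cup\{f_i:i\ne j\}$, so the width is 2. Use unit capacities and multiply costs, giving each $e_i$ the cost $\eta\in(0,1)$ and each $f_i$ the cost $(1-\eta)\eta^{k-1}$. The greedy algorithm starts with the first set and obtains at most $\eta^k+\tfrac k2\eta^{2k-2}$. The optimum is at least $k(1-\eta)\eta^k$, so the ratio has lower limit at least $k$ as $\eta\to0$.

Continuity enters through (2.5). We do not know whether it can be dropped from Theorem 1.1 when $C$ has a largest element, or whether Corollary 3.3 holds for all associative, nondecreasing Monge operations on a finite set of costs.
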